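\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{THE MULTI-ARMED BANDIT PROBLEM IN ORDERED ERGODIC ENVIRONMENTS:
EFFICIENCY BY RANDOMIZED COMPARISONS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chan (2020) showed that for i.i.d.\ rewards the Lai--Robbins bound can be
attained without knowing which exponential family generates them. We let the
reward distributions depend, in an unknown way, on covariates, hidden states and
all earlier choices and rewards. We assume that a fixed arm is stochastically
best given the past, with conditional mean gaps bounded below and conditional
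second moments bounded above. Regret is the expected sum of the gaps. We
construct one procedure that has logarithmic regret in all such environments.
Under an ergodicity condition that involves no rate of mixing, its regret after
$N$ steps is at most $[\kappa+o(1)]\log N$. Here $1/\kappa$ is a capacity per
unit cost: the most information, of a monotone kind, that the rewards can carry
about randomized choices, per unit of regret. For bounded rewards no procedure
that is uniformly good over these environments does better. When the arms are
exponential tilts of an unknown distribution that changes with the covariates
and past rewards, the procedure is as good as any that knows this distribution.
This can fail when the distribution changes with past choices.
\end{abstract}

\section{Introduction}

Lai and Robbins (1985) found the smallest regret that a uniformly good procedure
can have when the rewards are independent and identically distributed (i.i.d.)
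within each arm and come from a specified family. Burnetas and Katehakis (1996)
extended their bound to larger families. Chan (2020), building on the
subsampling idea of Baransi, Maillard and Mannor (2014), showed that the family
need not be specified. His subsample-mean comparison (SSMC) is efficient in all
one-dimensional exponential families at once. Baudry, Kaufmann and Maillard
(2020) proved the same for other subsampling schemes. Ramdas (2026)
characterized, in terms of two-arm tests, the classes of i.i.d.\ rewards on
which the Burnetas--Katehakis bound is attainable.

For dependent rewards, the efficient procedures that we know of need a specified
model. Anantharam, Varaiya and Walrand (1987) treated parametric Markovian arms.
Agrawal, Teneketzis and Anantharam (1989) and Graves and Lai (1997) treated
parametric controlled Markov chains, in which all arms act on one chain. Chan
also analyzed SSMC under Markovian assumptions, and there he obtained
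logarithmic regret without the optimal constant.

A separate literature lets the rewards drift arbitrarily while the best arm
stays fixed. Wei and Luo (2018) and Zimmert and Seldin (2021) obtained
logarithmic regret for rewards in a known interval. Kim, Kim and Oh (2025) did
so under a common additive shift. For best arm identification under such shifts,
Zierahn, Koolen, Agrawal, Katsimerou and van der Hoeven (2026) gave bounds that
match up to constant factors. These results guard against the worst drift. They
do not say what the smallest regret is in a given dependent environment.

In this paper we determine that regret for ergodic environments with bounded
rewards in which a fixed arm is stochastically best given the past, with mean
gaps bounded below. The competitors are the procedures that are uniformly good
under these order and gap conditions. The optimal constant is attained by a
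single procedure, randomized comparison (RC), that uses no model of the
dependence. The results cover hidden stationary ergodic states, with no mixing
assumption, and hidden controlled Markov chains under a Doeblin condition.

The quantity that governs the regret is not in general a Kullback--Leibler (KL)
information between two arms. It is the information that a reward carries about
the randomized choice that produced it. We use this to find how far Chan's
theorem extends. Suppose that the arms are exponential tilts of an unknown base
measure, under our moment and ergodicity conditions. If the base measure is any
measurable function of the covariates and past rewards, then not knowing it
costs nothing to first order. If it depends on the previous choice of arm, then
not knowing it can increase the constant, even for Bernoulli rewards.

Section 2 describes the model and RC. Section 3 states the efficiency results,
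and Section 4 gives a logarithmic bound that needs no ergodicity. Examples are
in Section 5 and a discussion is in Section 6. The proofs are in Section 7.

\section{Randomized comparisons}

At step $t\ge1$ we observe a covariate $X_t\in\mathbb R^d$, which may be absent.
We then choose an arm $A_t\in\{1,\ldots,K\}$ and receive a reward
$Y_t\in\mathbb R$. The history is
$$H_t=(X_1,A_1,Y_1,\ldots,X_{t-1},A_{t-1},Y_{t-1},X_t).$$
An \emph{environment} consists of Borel kernels that give the law of $X_t$ given
all earlier observations, and the law $F_{ta}=F_{ta}(\cdot|H_t)$ of $Y_t$ given
$H_t$ and $A_t=a$. Let $\mu_{ta}$ be the mean of $F_{ta}$ and let
$\Delta_{ta}=\max_j\mu_{tj}-\mu_{ta}$. Write $F\succeq G$ if $F$ is
stochastically at least as large as $G$. The environment is \emph{ordered} if
there are a non-empty set $\Xi$ of arms and constants $\gamma>0$, $v<\infty$
such that the following hold for all $t$ and all histories.

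\smallskip
\noindent(C1) $F_{tj}\succeq F_{ta}$ for all $j\in\Xi$ and all $a$.

\smallskip
\noindent(C2) $\Delta_{tk}\ge\gamma$ for $k\notin\Xi$, and
$\int y^2F_{ta}(dy)\le v$ for all $a$.

\smallskip
\noindent The arms in $\Xi$ are optimal, and we write $F_{t*}$ for their common
law. The other arms are inferior. None of $\Xi$, $\gamma$ and $v$ is known. The
environment is \emph{bounded} if all the $F_{ta}$ are supported in one bounded
interval.

A procedure draws $A_t$ from a probability vector $p_t=p_t(H_t)$, which does not
depend on the horizon $N$. Auxiliary randomization is allowed, since it can be
integrated out given $H_t$ without reference to the environment. The regret is
$$R_N=\sum_{t=1}^NE\Delta_{tA_t}.$$
This is the usual regret when the choices have no effect on later rewards. If
$N_k$ is the number of observations from arm $k$ in $N$ steps, then
$\gamma\sum_{k\notin\Xi}EN_k\le R_N\le2\sqrt v\sum_{k\notin\Xi}EN_k$. A
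procedure is \emph{uniformly good} over a class of environments if, in each of
them, $R_N=o(N^\epsilon)$ for all $\epsilon>0$. We write $D(F|G)$ for the KL
information. In statements about optimal constants we assume that some arm is
inferior.

\subsection{Review of existing methods}

For i.i.d.\ rewards from a one-dimensional exponential family, the Lai--Robbins
bound is
\begin{equation}\label{LR}
\liminf_{N\to\infty}\frac{R_N}{\log N}\ge\sum_{k\notin\Xi}\frac{\Delta_k}{D(F_k|F_*)}.
\end{equation}
SSMC attains it by comparing the sample mean of a challenger with the means of
blocks, of the same size, taken from the leading arm. The blocks show how
unlucky an arm as good as the leader can be, and so they replace the parametric
model.

In an ordered environment, rewards collected at different times need not be
comparable, and no deterministic procedure is uniformly good. To see this take
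$K=2$, and let the arm about to be sampled always return $0$. Let the reward of
arm 1 exceed that of arm 2 by $1$ in one environment and by $-1$ in another. The
observations are the same in both, so the two regrets add up to $N$. This
observation appears in Zierahn et al.\ (2026).

\subsection{Guessing the arm from the reward}

We test an arm by trying to tell, from the reward, which arm was sampled. A
\emph{$k$-guess} is a continuous map $q=(q_1,\ldots,q_K)$ from $\mathbb R$ to
the probability vectors such that $q_a$ is non-decreasing for every $a\ne k$.
Thus small rewards are attributed to arm $k$. If arm $k$ is optimal, then by
(C1),
\begin{equation}\label{valid}
E\Big[\frac{q_{A_t}(Y_t)}{p_{tA_t}}\Big|H_t\Big]
\le\sum_a\int q_a\,dF_{ta}\le\sum_a\int q_a\,dF_{tk}=1.
\end{equation}
A product of such ratios is then a supermartingale, whatever the dependence. For
a probability vector $p$ and laws $F=(F_1,\ldots,F_K)$, the best expected
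logarithmic growth in one step is
\begin{equation}\label{J}
J_k(p,F)=\sup_{q}\sum_{a:p_a>0}p_a\int\log\frac{q_a(y)}{p_a}\,F_a(dy),
\end{equation}
where the supremum is over all $k$-guesses. We have $0\le J_k\le\log K$.

Without the restrictions on $q$, the supremum in (\ref{J}) is the mutual
information between the arm and the reward; see Barber and Agakov (2003). For
two arms from an exponential family, with $k$ inferior, the posterior
distribution of the arm is a $k$-guess, so $J_k$ is exactly the mutual
information. Testing by predicting a randomized label is the idea of the
two-sample test of Lh\'eritier and Cazals (2018). The monotonicity of $q$ is
what makes the test one-sided.

A \emph{design} $\pi$ of length $n$ is a procedure stopped after $n$ steps. With
$\pi$ started at step 1, let
$$R(\pi)=\sum_{t=1}^nE\Delta_{tA_t},\qquad
J_k(\pi)=\sum_{t=1}^nEJ_k\big(p_t,(F_{t1},\ldots,F_{tK})\big).$$
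A design can also be started at a later step. It then ignores all earlier
observations. We call such a run a \emph{trial}, and its $n$ triples $(X,A,Y)$
the \emph{record} of the trial.

\subsection{The procedure}

Every $k$-guess has limits at $\pm\infty$, so the $k$-guesses form a separable
set in the uniform norm. Fix a countable dense subset $\cQ_k$, each member of
which is bounded away from zero. A \emph{plan} consists of
\begin{itemize}
\item a design of some length $n$, with positive rational probabilities;
\item for each $t\le n$ and each $k$, a guess $q^{tk}\in\cQ_k$ selected
according to $H_t$;
\item a rational rate $x\ge0$.
\end{itemize}
We require $p_t$ and $q^{tk}$ to take finitely many values, on sets in the
algebra generated by the boxes with rational corners. There are countably many
plans. Let $g_1$ be a plan with $n=1$, uniform probabilities and $x=0$. List all
plans as $g_1,g_2,\ldots$, inserting copies of $g_1$ so that $g_i$ has $n\le i$,
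$x\le i$ and all probabilities at least $1/(Ki)$.

RC proceeds in rounds $r=1,2,\ldots$. The rounds $2^{i-1}\le r<2^i$ form epoch
$i$. In each round some arms are declared \emph{defeated}, for that round only.
Let $T_r=\lceil e^{r^2}\rceil$ and $\chi(y)=\max(-\frac12,\min(y,\frac12))$.

\medskip
\noindent\underline{Randomized comparison (RC), round $r$ in epoch $i$}
\begin{enumerate}
\item The leader $\zeta$ is the first arm that was not defeated in round $r-1$.
The level of arm $k$ is $\ell_k=2r$ if it was defeated in round $r-1$, and
$\ell_k=2r^2$ otherwise. No arm is defeated in round 0.

\item Draw a plan from $g_1,\ldots,g_i$. The probability $w_{rj}$ of $g_j$ is
proportional to $\exp(-2^{-i/2}\sum_s\widehat V_{sj})$, where the sum is over
the earlier rounds $s$ of the epoch.

\item \emph{Trial stage} ($T_{r-1}$ steps).
\begin{enumerate}
\item Whenever no trial is in progress and at least $n$ steps remain, start a
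trial of the plan's design with probability $\rho=\min(1,2rx/T_{r-1})$. Outside
trials, sample the leader.
\item Let $W_k$ be the product, over all steps of all trials, of the ratios in
(\ref{valid}), formed with the plan's probabilities and $k$-guesses. At the end
of the stage, arm $k\ne\zeta$ is defeated if $W_k\ge e^{\ell_k}$.
\end{enumerate}

\item \emph{Playoff} ($T_r$ steps).
\begin{enumerate}
\item At each step, sample uniformly from the undefeated arms.
\item For undefeated $j\ne k$ and $\lambda\in\{\frac12,\frac14,\ldots\}$, let
$M_{jk}(\lambda)$ be the product, over the playoff steps so far, of
$$1+(\one_{\{A_t=j\}}-\one_{\{A_t=k\}})\chi(\lambda Y_t).$$
\item After each step go through the arms in order. Arm $k$ is defeated if
$\lambda M_{jk}(\lambda)\ge Ke^{\ell_k}$ for some $\lambda$ and some $j\ne k$
that is still undefeated.
\end{enumerate}

\item Let $\cT$ consist of the steps of the trials, and those of the first $2ri$
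playoff steps that begin with the leader undefeated. Let $p_{t\zeta}$ be the
probability given to the leader at such a step, and let
$$U_r=\sum_{t\in\cT}\Big(\frac{\one_{\{A_t=\zeta\}}}{p_{t\zeta}}-1\Big)Y_t,
\qquad V_r=\tfrac12+\chi(2^{-5i/4}U_r).$$
Set $\widehat V_{rj}=V_r/w_{rj}$ if $g_j$ was drawn, and $\widehat V_{rj}=0$
otherwise.
\end{enumerate}

At least one arm is undefeated at all times. The trials try to defeat the
inferior arms cheaply, and the playoff does it at a higher price when they fail.
The statistic $U_r$ estimates the regret of the round. Step 2 is the Exp3
algorithm of Auer, Cesa-Bianchi, Freund and Schapire (2002), applied to these
estimates. From SSMC we take the rounds, the leader, and the use of the leader's
free observations in place of a model. A sharp test backed by a cruder fallback
is also used by Dong and Ma (2023).

\section{Efficiency}

Define
\begin{equation}\label{kappa}
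\kappa=\inf_\pi\frac{R(\pi)}{\min_{k\notin\Xi}J_k(\pi)},
\end{equation}
where the infimum is over designs of all lengths for which the denominator is
positive.

Our ergodicity condition says that trials started at typical late times behave,
on average, like a trial started at step 1. Let $\pi$ be a design and $f$ a
Borel function of its record. Let $m_t$ be the conditional expectation of $f$,
given the observations before step $t$, for a trial of $\pi$ started at step
$t$. Thus $m_1$ is a constant.

\smallskip
\noindent(C3) Suppose that for each $N$ the first $N$ steps are run by a
procedure, which may vary with $N$, and that the resulting regrets are $o(N)$.
Then for every $\pi$ and every bounded $f$,
$$E\Big|\frac1N\sum_{t=1}^Nm_t-m_1\Big|\to0.$$

\noindent No rate is required. Section 5 gives two broad classes of environments
that satisfy (C3).

\begin{thm}\label{thm1}
{\rm(a)} In every environment satisfying {\rm(C1)--(C3)}, RC has
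$\limsup_{N\to\infty}R_N/\log N\le\kappa$.

{\rm(b)} If a procedure is uniformly good over the bounded ordered environments,
then in each of them $\liminf_{N\to\infty}R_N/\log N\ge\kappa$.
\end{thm}

RC is uniformly good over all ordered environments, by Theorem \ref{thm4} below.
Hence for bounded rewards under (C1)--(C3), RC is efficient and
$R_N/\log N\to\kappa$.

We can view the environment as a channel from arms to rewards, in which an
optimal arm is an input that costs nothing. Then $1/\kappa$ is a capacity per
unit cost. Verd\'u (1990) showed that for a memoryless channel with a free
input, the capacity per unit cost is the largest ratio of KL information to
cost. This explains why the KL information in (\ref{LR}) is available without a
model. The next theorem carries this over to channels with memory.

Consider the exponential family
\begin{equation}\label{expo}
F_{ta}(dy)=e^{\theta_ay-\psi_t(\theta_a)}F_t(dy),\qquad\theta_a\in\Theta,
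\end{equation}
where $\Theta$ is an open interval, the base measure $F_t=F_t(\cdot|H_t)$ is a
Borel kernel, and $\psi_t$ is its log moment generating function. We assume that
on each compact subset of $\Theta$ the second moments are bounded and the
variances are bounded away from zero, uniformly in $t$ and $H_t$. Then (C1) and
(C2) hold for every $\theta\in\Theta^K$. For $k\notin\Xi$ let
\begin{equation}\label{ck}
c_k=\inf_{t\ge1}\ \essinf\ \frac{\Delta_{tk}}{D(F_{tk}|F_{t*})},
\end{equation}
where the essential infimum refers to the law of $H_t$ when one optimal arm is
always sampled.

\begin{thm}\label{thm2}
In {\rm(\ref{expo})}, suppose that the base measures and the covariate kernels
depend on the history only through its covariates and rewards.

{\rm(a)} If a procedure, which may know these measures and kernels, is uniformly
good over $\theta\in\Theta^K$, then
$\liminf_{N\to\infty}R_N/\log N\ge\sum_{k\notin\Xi}c_k$.

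{\rm(b)} If {\rm(C3)} holds, then RC satisfies
$\lim_{N\to\infty}R_N/\log N=\kappa=\sum_{k\notin\Xi}c_k$.
\end{thm}

The rewards may be unbounded here, and $F_t$ need not be continuous in the
history. Formula (\ref{ck}) says that each inferior arm should be explored after
the histories at which its information is cheapest. RC finds such histories
without estimating $F_t$.

The restriction on the base measures cannot be dropped. Let $K=2$, with no
covariates and with Bernoulli rewards satisfying
\begin{equation}\label{logit}
\operatorname{logit}P(Y_t=1|H_t,A_t)=\theta_{A_t}+\alpha_t(H_t),
\qquad\sup_{t,H_t}|\alpha_t(H_t)|<\infty.
\end{equation}
Consider in particular
\begin{equation}\label{carry}
\theta_1=0,\quad\theta_2=-\log3,\quad
\alpha_t=\one_{\{A_{t-1}=2\}}\log3\quad(A_0=1).
\end{equation}
The success probabilities of the two arms are $(\frac12,\frac14)$ after arm 1
and $(\frac34,\frac12)$ after arm 2. The gap is always $\frac14$. The
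corresponding values of $D(F_{t2}|F_{t1})$ are
$D_1=\frac34\log3-\log2\approx0.131$ and $D_2=\frac12\log\frac43\approx0.144$.
Let $I(p)$ be the mutual information between $A_t$ and $Y_t$ when $A_{t-1}=2$
and arm 2 is given probability $p$.

\begin{thm}\label{thm3}
In the environment {\rm(\ref{carry})},
$$\kappa=\frac1{4\max_{0\le p\le1}[(1-p)D_1+I(p)]}>\frac1{4D_2}.$$
Every procedure that is uniformly good over all environments {\rm(\ref{logit})}
has $\liminf R_N/\log N\ge\kappa$ in {\rm(\ref{carry})}, and RC attains this
bound. For each $\epsilon>0$ there is a procedure that knows $\alpha_t$, is
uniformly good over $\theta\in\mathbb R^2$, and has
$\limsup R_N/\log N\le(1+\epsilon)/(4D_2)$ in {\rm(\ref{carry})}.
\end{thm}

The reason is that the more informative histories are reached only through the
inferior arm. Observations of the optimal arm after those histories are
therefore not free.

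\section{Logarithmic regret}

Ergodicity is needed only for the constant. The following bound also covers
arbitrary time trends and environments that react to the procedure.

\begin{thm}\label{thm4}
There is a constant $C$, depending only on $K$, $\gamma$ and $v$, such that
under {\rm(C1)} and {\rm(C2)}, RC has $R_N\le C\log N$ for all $N\ge2$.
\end{thm}

For rewards in a known interval and a unique optimal arm, a logarithmic bound
follows from Zimmert and Seldin (2021), and it does not need (C1). Theorem
\ref{thm4} uses (C1) so that no knowledge of the range or scale is required.

\section{Examples}

\noindent{\sc Example} 1. For i.i.d.\ rewards (C3) is trivial. Theorem
\ref{thm2} then gives (\ref{LR}) with equality, which is the conclusion of
Theorem 1 of Chan (2020) for parameters in the interior of the natural parameter
space. Lemma \ref{lem9} below shows that RC also attains (\ref{LR}) for the
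double exponential location family, where Chan proved logarithmic regret.

\medskip
\noindent{\sc Example} 2. Let $(S_t)$ be a stationary ergodic process on a
standard Borel space, unaffected by the choices, and let $X_t$ be a function of
$S_t$. Given this process and the past, let $Y_t$ have law $G_{A_t}(\cdot|S_t)$.
Suppose that the laws $G_a(\cdot|s)$ satisfy (C1) and (C2) with the same $\Xi$,
$\gamma$ and $v$ for all $s$. Then (C1)--(C3) hold; see Appendix A. This covers
a clinical trial with binary outcomes, constant odds ratios and a hidden
baseline log-odds that is bounded, stationary and ergodic. Its memory may be
arbitrarily long.

\medskip
\noindent{\sc Example} 3. Let $(Y_t,S_{t+1})$ be drawn from a kernel that
depends on $(S_t,A_t)$, with $X_t$ and the reward laws $G_a(\cdot|s)$ as in
Example 2. Suppose that the optimal arms share one kernel, and that the
transition kernel it induces on the states satisfies
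$P(s,\cdot)\ge\delta\nu(\cdot)$ for some $\delta>0$ and some probability measure
$\nu$. Let $S_1$ have the stationary law of $P$. Then (C1)--(C3) hold, again by
Appendix A. Nothing is assumed about the transitions under the inferior arms.

\medskip
\noindent{\sc Example} 4. Let $Y_t=\beta_{A_t}+h(X_t)+\sigma Z_t$, with $Z_t$
i.i.d.\ standard normal, $\sigma>0$ unknown, and $h$ an unknown bounded Borel
function. The covariates may be stationary, ergodic and independent of $(Z_t)$,
as in Example 2. We may instead take $X_t=Y_{t-1}$, started as in Example 3. In
both cases Theorem \ref{thm2} gives
$R_N/\log N\to\sum_{k\notin\Xi}2\sigma^2/(\max_a\beta_a-\beta_k)$. This is the
bound for known $h$ and $\sigma$.

\section{Discussion}

SSMC and RC avoid a model for the same reason, which is that observations of an
optimal arm are free. When the inferior arm has a small probability, the
information that the reward carries about the choice, per observation of that
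arm, approaches the KL information. Theorems \ref{thm2} and \ref{thm3} show that
this works after the histories that an optimal arm can generate, and can fail
after other histories.

RC is meant to show what is attainable. Its list of plans is not practical, and
we give no rate of convergence and no numerical study. Any shorter list that
starts with $g_1$ and meets the same size restrictions retains Theorem
\ref{thm4}.

The results have the following limits. When choices affect later rewards, $R_N$
counts the immediate loss from each choice and not its later effects. The lower
bound $\kappa$ is proved for bounded rewards, and for unbounded rewards only in
the setting of Theorem \ref{thm2}. Theorem \ref{thm1}(b) concerns procedures
that are good in all bounded ordered environments, and more knowledge may allow
a smaller constant. Finally, (C1) excludes a best arm that changes with the
covariate. It also excludes, in general, the separate Markov chains of Section 4
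of Chan (2020).

\section{Proofs of Theorems \ref{thm1}--\ref{thm4}}

We write 1 for a fixed optimal arm. The letters $C$ and $c$, without subscripts,
denote positive constants that depend only on $K$, $\gamma$ and $v$. Lemmas
\ref{lem1}--\ref{lem4} assume only (C1) and (C2). Lemmas \ref{lem1}--\ref{lem3}
hold for any rule that selects one of $g_1,\ldots,g_i$ at the start of each
round of epoch $i$.

\begin{lem}\label{lem1}
An optimal arm is defeated in round $r$ with probability at most $Ce^{-r^2}$.
\end{lem}

\begin{proof}
Let $k\in\Xi$ and condition on the start of the round. By (\ref{valid}),
$EW_k\le1$. Since $\chi$ is non-decreasing, (C1) shows that $M_{jk}(\lambda)$,
frozen once $j$ or $k$ is defeated, is a non-negative supermartingale starting
at 1. It reaches $Ke^{\ell_k}/\lambda$ with probability at most
$\lambda e^{-\ell_k}/K$. Summing over $j$ and $\lambda$, and adding the trial
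stage, the conditional probability of defeat is at most $2e^{-\ell_k}$.

Let $e^{-r^2}u_r$ be the unconditional probability, so that $u_0=0$. By the
definition of $\ell_k$,
$$u_r\le e^{r^2}\big(2e^{-2r}e^{-(r-1)^2}u_{r-1}+2e^{-2r^2}\big)
=\tfrac2eu_{r-1}+2e^{-r^2}.$$
Hence $u_r$ is bounded.
\end{proof}

\begin{lem}\label{lem2}
Let $k\notin\Xi$. Given the start of a playoff, the probability that arms $1$
and $k$ are both undefeated after $n$ of its steps is at most $Ce^{\ell_k-cn}$.
\end{lem}

\begin{proof}
Checking $y<-\frac12$, $|y|\le\frac12$ and $y>\frac12$ separately gives
$[1+\chi(y)]^{-1}\le1-y+2y^2$. Let $\lambda$ be the largest of
$\frac12,\frac14,\ldots$ with $8\lambda v\le\gamma$. While both arms are
undefeated, each is sampled with the same probability $p\ge1/K$. As $\chi$ is
odd, the reciprocal of the next factor of $M_{1k}(\lambda)$ has conditional mean
at most
$$1+p(-\lambda\Delta_{tk}+4\lambda^2v)\le1-\tfrac{\lambda\gamma}{2K}\le e^{-c}.$$
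So the integral of $1/M_{1k}(\lambda)$, taken after $n$ steps, over the event in
the lemma is at most $e^{-cn}$. On this event
$M_{1k}(\lambda)<Ke^{\ell_k}/\lambda$.
\end{proof}

Let $L_r$ be the sum of $\Delta_{tA_t}$ over round $r$, and $L_r'$ the sum over
its trials. Let $G_r$ be the event that some inferior arm is undefeated at the
end of its trial stage.

\begin{lem}\label{lem3}
For round $r$ in epoch $i$,
\begin{align}
&EL_r\le EL_r'+CrP(G_r)+C,\label{round}\\
&|EL_r-EU_r|\le C,\qquad EU_r^2\le Ci^4r^2.\label{loss}
\end{align}
\end{lem}

\begin{proof}
Let $B_r$ be the event that the set of undefeated arms at the end of round $r$
is not $\Xi$. By Lemmas \ref{lem1} and \ref{lem2},
\begin{equation}\label{Br}
P(B_r)\le Ce^{-r^2}+Ce^{2r^2-cT_r}\le Ce^{-r^2}.
\end{equation}
Outside $B_{r-1}$ the leader is optimal and every inferior arm has level $2r$.
Let $\tau_k$ be the number of playoff steps that begin with arms 1 and $k$ both
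undefeated. By Lemma \ref{lem2}, for $k\notin\Xi$ its conditional mean at the
start of the playoff is at most $C\ell_k\one_{G_r}$. All gaps are at most
$2\sqrt v$, so we have the following bounds on expected regret.
\begin{itemize}
\item The trial stage contributes at most $CT_{r-1}P(B_{r-1})\le C$ on
$B_{r-1}$. Outside $B_{r-1}$ only its trials contribute.
\item The playoff contributes at most $CT_re^{-r^2}\le C$ on the event that an
optimal arm is defeated in round $r$.
\item Otherwise the regret in the playoff is at most $C\sum_{k\notin\Xi}\tau_k$.
This contributes at most $Cr^2P(B_{r-1})\le C$ on $B_{r-1}$, and at most
$CrP(G_r)$ outside $B_{r-1}$.
\end{itemize}
This proves (\ref{round}). Outside $B_{r-1}$, Lemma \ref{lem2} also bounds the
conditional mean of $(\tau_k-2ri)^+$ by $Ce^{2r-2cri}$. This is at most $C$,
because $r$ is bounded when $ci<1$. Therefore
\begin{equation}\label{LT}
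0\le EL_r-E\Big[\one_{B_{r-1}^c}\sum_{t\in\cT}\Delta_{tA_t}\Big]\le C.
\end{equation}

Condition on the start of the round and on the plan. The number of trials is
dominated by a binomial variable with mean at most $2ri$, and each trial has at
most $i$ steps. So $E|\cT|^2\le Ci^4r^2$. Whether $t\in\cT$ is known before
$A_t$ is drawn. The term of $U_r$ at step $t$ has conditional mean
$\mu_{t\zeta}-\sum_ap_{ta}\mu_{ta}$, which is at most $2\sqrt v$ in absolute
value. Its conditional second moment is at most $v/p_{t\zeta}\le vKi$. Splitting
$U_r$ into the sum of these means and a martingale gives $EU_r^2\le Ci^4r^2$.

Outside $B_{r-1}$ the conditional means equal $\sum_ap_{ta}\Delta_{ta}$, so
$E[U_r\one_{B_{r-1}^c}]$ is the second expectation in (\ref{LT}). Finally
$|E[U_r\one_{B_{r-1}}]|\le Ci^2rP(B_{r-1})\le C$.
\end{proof}

For quantities belonging to round $s$, let $E^j$ denote expectation when RC is
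followed in the first $s-1$ rounds and plan $g_j$ is used in round $s$.

\begin{lem}\label{lem4}
For $j\ge1$ and $r\ge2^{j-1}$, RC satisfies
$$\sum_{s=2^{j-1}}^r(EL_s-E^jL_s)\le Cr^{15/8}.$$
\end{lem}

\begin{proof}
Fix an epoch $i\ge j$, let $\eta=2^{-i/2}$, and let $s$ run over an initial
segment of the epoch. For non-negative losses, exponential weights satisfy
$$\sum_s\sum_{l\le i}w_{sl}\widehat V_{sl}-\sum_s\widehat V_{sj}
\le\frac{\log i}\eta+\frac\eta2\sum_s\sum_{l\le i}w_{sl}\widehat V_{sl}^2;$$
see the proof of Theorem 3.1 of Bubeck and Cesa-Bianchi (2012). Here
$\sum_lw_{sl}\widehat V_{sl}=V_s\in[0,1]$, $E\widehat V_{sj}=E^jV_s$ and
$E\sum_lw_{sl}\widehat V_{sl}^2\le i$. Hence
$\sum_s(EV_s-E^jV_s)\le i2^{i/2}$.

Let $b=2^{5i/4}$. Then $|U_s-b(V_s-\frac12)|\le2U_s^2/b$. By (\ref{loss}), which
holds under both $E$ and $E^j$,
$$\sum_s(EL_s-E^jL_s)\le bi2^{i/2}+C2^i(i^44^i/b+1)\le Ci^42^{7i/4}.$$
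Sum over the epochs with $2^{i-1}\le r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Plan $g_1$ runs no trials, so $E^1L_s\le Cs$ by (\ref{round}). If step $N$ lies
in round $r$, then $R_N\le Cr^2$ by Lemma \ref{lem4}, while $\log N\ge(r-1)^2$.
\end{proof}

The lower bounds use the standard change of measure of Lai and Robbins (1985),
in the following form.

\begin{lem}\label{lem5}
Let two ordered environments have the same covariate kernels, and reward laws
$F_{ta}$ and $F'_{ta}$. Let arm $k$ be inferior in the first and the only
optimal arm in the second. If a procedure is uniformly good over the two, then
in the first,
$$\liminf_{N\to\infty}\frac1{\log N}\sum_{t=1}^NE\sum_ap_{ta}D(F_{ta}|F'_{ta})\ge1.$$
\end{lem}

\begin{proof}
By the chain rule, the double sum is the KL information between the two laws $P$
and $P'$ of the first $N$ steps. It is at least $P(B)\log[1/P'(B)]-\log2$ for
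any event $B$. Take $B=\{N_k\le N/2\}$. By Markov's inequality, $P(B)\to1$ and
$P'(B)=o(N^{\epsilon-1})$ for all $\epsilon>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

For a plan, let $f_k=\sum_{t\le n}\log[q^{tk}_{A_t}(Y_t)/p_{tA_t}]$. This is a
bounded function of the record, and $\log W_k$ is its sum over the trials.

\begin{lem}\label{lem6}
For every $\kappa'>\kappa$ there is a plan, with design $\pi$ and rate $x>0$,
such that $xR(\pi)<\kappa'$ and, for a trial started at step $1$, $xEf_k>1$ for
all $k\notin\Xi$.
\end{lem}

\begin{proof}
By (\ref{kappa}) there are a design $\pi$ and a rational $x$ with
$xR(\pi)<\kappa'$ and $xJ_k(\pi)>1$ for all $k\notin\Xi$. Replacing $q$ by
$(1-\eta)q+\eta/K$ lowers the sum in (\ref{J}) by at most $-\log(1-\eta)$. The
new guess is bounded away from zero and is a uniform limit of members of
$\cQ_k$. So the supremum in (\ref{J}) may be taken over $\cQ_k$.

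At each history let $q^{tk}$ be the first best guess among the first $m$ members
of $\cQ_k$. This is a Borel choice. By bounded convergence, $xEf_k>1$ for all
$k\notin\Xi$ once $m$ is large. Fix such an $m$.

The rational boxes generate the Borel sets. We can therefore approximate $p_t$
and $q^{tk}$, in probability under $\pi$, by functions $\tilde p_t$ and
$\tilde q^{tk}$ of the kind allowed in a plan, using only the same $m$ guesses.
Couple the two designs until their choices first differ. This shows that the
total variation distance between the laws of their records is at most
$\sum_tE\|p_t-\tilde p_t\|_1$, which tends to zero. Given $H_t$, step $t$
contributes
$$\sum_ap_{ta}\Delta_{ta}\quad\text{and}\quad
\sum_ap_{ta}\int\log q^{tk}_a\,dF_{ta}-\sum_ap_{ta}\log p_{ta}$$
to $R(\pi)$ and to $Ef_k$. Both are bounded and continuous in $p_t$, uniformly
over the histories and the $m$ guesses. So the strict inequalities hold for a
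close enough approximation.
\end{proof}

\begin{lem}\label{lem7}
Assume {\rm(C1)--(C3)} and let $g_j$ have rate $x>0$. Let $f$ be a function of
its record whose conditional second moment is bounded, uniformly over starting
times and pasts. Let $\Sigma_r$ be the sum of $f$ over the trials of round $r$.
Then $E^j|\Sigma_r/(2rx)-m_1|\to0$ as $r\to\infty$.
\end{lem}

\begin{proof}
Truncating $f$ at $\pm M$ changes every $m_t$ by $O(1/M)$, so (C3) extends to
$f$. Let $T=T_{r-1}$, and let $r$ be so large that $\rho T=2rx$. Under $E^j$ the
regret up to either end of the trial stage is $O(r^2)$, by Theorem \ref{thm4}
and (\ref{round}). The number of steps up to either end lies between $T$ and
$CT$. Applying (C3) at the two ends and subtracting,
\begin{equation}\label{window}
E^j\Big|\frac1T\sum_tm_t-m_1\Big|\to0,
\end{equation}
where $t$ runs over the stage.

Let $e_t$ indicate that a trial is allowed to start at $t$, and let $d_t$
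indicate that one does. Let $f^{(t)}$ be the value of $f$ on that trial. Then
$$\Sigma_r=\sum_td_t(f^{(t)}-m_t)+\sum_t(d_t-\rho e_t)m_t+\rho\sum_te_tm_t.$$
Trials do not overlap, so each of the first two sums has orthogonal terms and
second moment $O(r)$. Also $\sum_t(1-e_t)\le n(1+\sum_td_t)$, which has mean
$O(r)=o(T)$. The $m_t$ are bounded, so the lemma follows from (\ref{window}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(a)]
Let $\kappa'>\kappa$ and let $g_j$ be the plan of Lemma \ref{lem6}. By Lemma
\ref{lem7} with $f=f_k$, under $E^j$ we have $(\log W_k)/(2r)\to xEf_k>1$ in
probability for each $k\notin\Xi$. With (\ref{Br}), this shows that the
probability of $G_r$ tends to zero.

Next take $f=\sum_{t\le n}(\one_{\{A_t=1\}}/p_{t1}-1)Y_t$. Its conditional
second moment is bounded by (C2). Its conditional mean is the conditional
expected regret of the trial, and $m_1=R(\pi)$. By Lemma \ref{lem7},
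$E^jL_r'=2rxR(\pi)+o(r)$. Hence (\ref{round}) gives $E^jL_r\le2r\kappa'+o(r)$.

If step $N$ lies in round $r$, then $R_N\le\kappa'r^2+o(r^2)$ by Lemma
\ref{lem4}, and $\log N\ge(r-1)^2$. Let $\kappa'\downarrow\kappa$.
\end{proof}

For part (b) we show that $J_k$ bounds the KL cost of making arm $k$ the best.
Let $\mathcal G$ be the set of $K$-tuples of laws on $[-M,M]$ with
$G_k\succeq G_a$ for all $a$. It is convex and weakly compact. We take
$0\cdot\infty=0$.

\begin{lem}\label{lem8}
For probability vectors $p$ and $K$-tuples $F$ of laws on $[-M,M]$, there is a
Borel choice of $G=G(p,F)\in\mathcal G$ with
$\sum_ap_aD(F_a|G_a)\le J_k(p,F)$.
\end{lem}

\begin{proof}
For a $K$-tuple $u$ of positive continuous functions on $[-M,M]$, let
$$\Phi(u,G)=\sum_ap_a\Big(\int\log u_a\,dF_a-\int u_a\,dG_a\Big)+1.$$
The Donsker--Varadhan formula (Dupuis and Ellis, 1997, Lemma 1.4.3) gives
$\sum_ap_aD(F_a|G_a)=\sup_u\Phi(u,G)$, after optimizing over constant multiples
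of each $u_a$. So this sum is lower semicontinuous in $(p,F,G)$. A jointly lower
semicontinuous function, minimized over a compact metric space, has a minimizer
that is a Borel function of the other variables (Bertsekas and Shreve, 1978,
Proposition 7.33). It remains to bound the minimum.

The function $\Phi$ is concave and continuous in $u$, and affine and continuous
in $G$. By the minimax theorem of Sion (1958), the minimum equals
$\sup_u\min_G\Phi(u,G)$. Fix $u$, and let
$$\bar u_a(y)=\max_{-M\le z\le y}u_a(z),\qquad
m=\max_y\Big[p_ku_k(y)+\sum_{a\ne k}p_a\bar u_a(y)\Big].$$
Taking point masses at the maximizing points gives a $G\in\mathcal G$ with
$\sum_ap_a\int u_a\,dG_a=m$. Since $1-m\le-\log m$,
\begin{equation}\label{dual}
\min_G\Phi(u,G)\le\sum_ap_a\int\log(u_a/m)\,dF_a.
\end{equation}
Let $q_a=p_a\bar u_a/m$ for $a\ne k$ and $q_k=1-\sum_{a\ne k}q_a$, extended by
constants outside $[-M,M]$. This is a $k$-guess, and $q_a\ge p_au_a/m$ for all
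$a$. So the right side of (\ref{dual}) is at most $J_k(p,F)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(b)]
Let the rewards lie in $[-M,M]$, and let $\pi_N$ be the procedure stopped after
$N$ steps. Fix $k\notin\Xi$ and $0<\eta<1$. At each history apply Lemma
\ref{lem8} to $p_t(H_t)$ and $(F_{t1},\ldots,F_{tK})$, obtaining
$(G_{t1},\ldots,G_{tK})$. Keep the covariate kernels, and put
$$F'_{tk}=(1-\eta)G_{tk}+\eta\delta_{M+1},\qquad F'_{ta}=G_{ta}\quad(a\ne k),$$
where $\delta_{M+1}$ is a point mass. This is a bounded ordered environment, and
it does not depend on $N$. Arm $k$ is its only optimal arm, with gaps at least
$\eta$. Since $D(F_{tk}|F'_{tk})\le D(F_{tk}|G_{tk})-\log(1-\eta)$, Lemma
\ref{lem5} gives
\begin{equation}\label{need}
J_k(\pi_N)+EN_k\log\tfrac1{1-\eta}\ge[1-o(1)]\log N.
\end{equation}
Suppose that $R_N/\log N$ tends to a finite limit along a subsequence. Then
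$EN_k=O(\log N)$ along it. As $\eta$ is arbitrary, (\ref{need}) gives
$\liminf J_k(\pi_N)/\log N\ge1$ along the subsequence, for each $k\notin\Xi$.
Since $R(\pi_N)=R_N$, the limit is at least $\kappa$ by (\ref{kappa}).
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\begin{lem}\label{lem9}
In an ordered environment, suppose that each $F_{tk}$ has a positive,
continuous, non-increasing density with respect to $F_{t*}$. Then
$\kappa\le\sum_{k\notin\Xi}c_k$, with $c_k$ as in {\rm(\ref{ck})}.
\end{lem}

\begin{proof}
Let $E_*$ denote expectation when arm 1 is always sampled. For a continuous
non-increasing function $u$ that is bounded away from $0$ and $\infty$, let
$$\Gamma_{tk}(u)=\int\log u\,dF_{tk}-\int u\,dF_{t1}+1.$$
Truncating the density to $[1/M,M]$ and letting $M\to\infty$ shows that
$\sup_u\Gamma_{tk}(u)\ge D(F_{tk}|F_{t1})$. By separability, the supremum may be
taken over a fixed countable set.

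Fix $b_k>c_k$ for each $k\notin\Xi$. There are then a step $t_k$, a function
$u_k$, and a set $\mathcal H_k$ of histories at step $t_k$ with positive
probability under $E_*$, on which $\Delta_{t_kk}<b_k\Gamma_{t_kk}(u_k)$. Let
$z_k=1/E_*[\Gamma_{t_kk}(u_k)\one_{\mathcal H_k}]$.

For small $\epsilon>0$ consider the following design $\pi$, of length
$\max_kt_k$. At step $t_k$, if $H_{t_k}\in\mathcal H_k$ and only arm 1 has been
sampled so far, give arm $k$ probability $\epsilon z_k$. At every step give all
remaining probability to arm 1. Then $R(\pi)\le\epsilon\sum_kb_k$.

When arm $k$ has probability $p_k=\epsilon z_k$, use the $k$-guess
$$q_k=p_ku_k,\qquad q_1=p_1+p_k(1-u_k),\qquad q_a=p_a\quad(a\ne1,k).$$
The sum in (\ref{J}) is then $p_k\Gamma_{t_kk}(u_k)+O(\epsilon^2)$, uniformly in
the history. At all other steps $J_k\ge0$. An inferior arm is sampled before
step $t_k$ with probability $O(\epsilon)$. Hence
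$J_k(\pi)\ge\epsilon-O(\epsilon^2)$. Let $\epsilon\to0$, and then
$b_k\downarrow c_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Each $F_{ta}$ is absolutely continuous with respect to $F_{t1}$, and no kernel
depends on the earlier arms. By induction on $t$, the law of the covariates and
rewards under any procedure is absolutely continuous with respect to their law
when arm 1 is always sampled. So under any procedure,
$\Delta_{tk}\ge c_kD(F_{tk}|F_{t1})$ almost surely. Moreover $c_k>0$, because
the convexity of $\psi_t$ gives
$$D(F_{tk}|F_{t1})=\psi_t(\theta_1)-\psi_t(\theta_k)-(\theta_1-\theta_k)\mu_{tk}
\le(\theta_1-\theta_k)\Delta_{tk}.$$

Change $\theta_k$ to $\theta_1+\eta$, with $\eta>0$ small, and call the new law
$F'_{tk}$. The means are uniformly bounded for parameters near $\theta_1$, so
for some $C_0$ not depending on $\eta$,
$$D(F_{tk}|F'_{tk})-D(F_{tk}|F_{t1})
=\psi_t(\theta_1+\eta)-\psi_t(\theta_1)-\eta\mu_{tk}\le C_0\eta.$$
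Thus $D(F_{tk}|F'_{tk})\le(c_k^{-1}+C_0\eta/\gamma)\Delta_{tk}$ almost surely.
By Lemma \ref{lem5}, letting $\eta\to0$,
$$\liminf_{N\to\infty}\frac1{\log N}\sum_{t=1}^NE(p_{tk}\Delta_{tk})\ge c_k.$$
Summing over $k\notin\Xi$ proves (a).

By Theorem \ref{thm4}, part (a) applies to RC. With Theorem \ref{thm1}(a) and
Lemma \ref{lem9},
$$\sum_{k\notin\Xi}c_k\le\liminf\frac{R_N}{\log N}
\le\limsup\frac{R_N}{\log N}\le\kappa\le\sum_{k\notin\Xi}c_k.\qedhere$$
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

\emph{The value of $\kappa$.} Call $A_{t-1}$ the state. In state $s$, $J_2$ is
the mutual information between the arm and the reward. As a function of the
probability of arm 2, it is concave, vanishes at $0$ and $1$, and has derivative
$D_s$ at $0$.

For a given design, let $n_s$ be the expected number of observations from arm 2
in state $s$, and let $p=n_2/(n_1+n_2)$. The expected number of visits to state
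2 is at most $n_1+n_2$. By concavity,
$$J_2(\pi)\le n_1D_1+(n_1+n_2)I(p),\qquad R(\pi)=\tfrac14(n_1+n_2).$$
So $\kappa$ is at least the stated value.

Conversely, give arm 2 probability $\epsilon$ at step 1 and probability $p<1$ in
state 2, and otherwise sample arm 1. Let the length tend to infinity, and then
let $\epsilon\to0$. We get $R(\pi)/\epsilon\to1/[4(1-p)]$ and
$J_2(\pi)/\epsilon\to D_1+I(p)/(1-p)$. This proves the formula. The function
$(1-p)D_1+I(p)$ is continuous, vanishes at $p=1$, and is at most
$(1-p)D_1+pD_2<D_2$ for $p<1$. So $\kappa>1/(4D_2)$.

\medskip
\emph{Unknown $\alpha_t$.} Given a procedure, let $\alpha'_t$ be the logit of
$p_{t1}\mu_{t1}+p_{t2}\mu_{t2}\in[\frac14,\frac34]$, and let $\theta'=(0,\eta)$
with $\eta>0$. This defines an environment of the form (\ref{logit}) in which
arm 2 is the only optimal arm. At $\eta=0$ the sum
$\sum_ap_{ta}D(F_{ta}|F'_{ta})$ is the mutual information, and for $\eta>0$ it
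is larger by at most $\eta p_{t2}$. Lemma \ref{lem5} gives
$J_2(\pi_N)+\eta EN_2\ge[1-o(1)]\log N$. The lower bound $\kappa$ follows as it
did from (\ref{need}). Since $m_t=m_1$ whenever $A_{t-1}=1$, (C3) holds, and RC
attains the bound by Theorem \ref{thm1}(a).

\medskip
\emph{Known $\alpha_t$.} Keep steps 1 and 4 of RC and replace the trial stage as
follows. Fix a small $\delta>0$ and a large $r_0$, and let
$n_r=\lceil2r(1+\epsilon)/D_2\rceil$. If $r\ge r_0$ and arm 2 was defeated in
round $r-1$, sample arm 1 for $r^2+1$ steps and then arm 2 for $n_r+1$ steps.
Discard the first reward of each run. Declare arm 2 defeated if the first run
has mean at least $\frac12-\delta$ and the second has mean at most
$\frac12+\delta$. At all other steps of the stage, sample the leader.

Suppose that $\theta_2\ge\theta_1$. If the success probability in the first run
is at most $\frac12-2\delta$, then this test defeats arm 2 with probability at
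most $e^{-2\delta^2r^2}$. Otherwise the success probability in the second run is
at least $\frac34-O(\delta)$, and the Chernoff bound gives at most
$e^{-n_r[D_2-O(\delta)]}$. Both are at most $e^{-2r}$ for suitable $\delta$ and
$r_0$.

The proofs of Lemma \ref{lem1}, Lemma \ref{lem2} and (\ref{round}) therefore
apply, with $L_r'$ the regret in the second run. So $EL_r=O(r)$ for every
$\theta$, and the procedure is uniformly good. In the environment (\ref{carry})
both runs have success probability $\frac12$, so $P(G_r)\to0$ and
$EL_r\le n_r/4+o(r)$. Summing over the rounds completes the proof. \qed

\appendix
\section{Verification of (C1)--(C3) in Examples 2 and 3}

In both examples $F_{ta}$ is a mixture of the laws $G_a(\cdot|s)$. The mixing
law is that of $S_t$ given $H_t$, which depends neither on $a$ nor on the
procedure. Mixing preserves (C1) and (C2).

For (C3), let $|f|\le1$ and let $\cF_{t-1}$ be generated by the observations
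before step $t$. Then $m_t=E(\phi_t|\cF_{t-1})$, where $\phi_t$ is the expected
value of $f$ for a trial started at $t$, given $(S_t,\ldots,S_{t+n-1})$ in
Example 2 and given $S_t$ in Example 3.

Divide the first $N$ steps into blocks of length $L$, ignoring a final
incomplete block. For the block starting at $b$, let
$\bar m_b=L^{-1}\sum_{l<L}m_{b+l}$, and define $\bar\phi_b$ likewise. The
variables $\bar m_b-E(\bar m_b|\cF_{b-1})$ are bounded martingale differences,
so their average tends to zero in $L^1$, uniformly over procedures. Also
$E(\bar m_b|\cF_{b-1})=E(\bar\phi_b|\cF_{b-1})$. It suffices to show that the
average over the blocks of
\begin{equation}\label{block}
E\big|E(\bar\phi_b|\cF_{b-1})-m_1\big|
\end{equation}
tends to zero as $N\to\infty$ and then $L\to\infty$.

In Example 2, (\ref{block}) is at most $E|\bar\phi_1-m_1|$ by stationarity. This
tends to zero as $L\to\infty$, by the mean ergodic theorem.

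In Example 3, the chain can be coupled to one with kernel $P$ until an inferior
arm is first sampled in the block. After $l$ steps from any state, the law of
the latter chain is within $(1-\delta)^l$ of the stationary law in total
variation. So (\ref{block}) is at most $2/(\delta L)$ plus twice the probability
that the block contains an inferior choice. These probabilities add up to at
most $R_N/\gamma=o(N)$, so their average tends to zero for fixed $L$.

\end{document}
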